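# Secure Identification for Gaussian Channels with Exponentially Small Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure identification over the Gaussian wiretap channel obeys a dichotomy. The capacity is the Shannon capacity $C$ of the main channel if the secrecy capacity $C_S$ is positive, and zero otherwise. We ask how strong the secrecy can be made. For the real scalar channel with a power constraint on every codeword, we require the wiretapper's advantage in total variation to decay like $e^{-nE}$. If the ratio of the noise variances lies strictly between $1$ and $2(S+2)/(S+1)$, where $S$ is the main signal-to-noise ratio, we find the largest $E$ at which $C$ remains achievable. In the limit of close noise variances we find three regimes. Write $E=\kappa C_S^2/\mathcal V$, where $\mathcal V$ is the dispersion of the main channel. The capacity is $C$ for $\kappa<1/2$ and zero for $\kappa>\pi^2/8$. In between it is $C-\beta C_S+o(C_S)$, with $\beta$ given by complete elliptic integrals. The converses hold for all codes and all error probabilities with sum below one.

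## 1 Introduction

### 1.1 Motivation

In the identification problem of Ahlswede and Dueck [1], the receiver only tests whether one particular message was sent. The number of messages can then be doubly exponential in the blocklength. Ahlswede and Zhang [2] showed that a wiretapper does not reduce this growth rate on a discrete channel with positive secrecy capacity. Labidi, Deppe and Boche [3] proved the same dichotomy for the Gaussian wiretap channel (GWC), and the recent survey [4] presents the Gaussian result in this form. Without a wiretapper, a strong converse [5] and second-order results [6, 7] are available.

The dichotomy does not say how small the leakage can be. The scheme of [3] protects a block of length $\lceil\sqrt n\rceil$ and gives no exponent in $n$. Leakage exponents have been studied for message transmission and soft covering. Hayashi [8] gave achievable exponents, and the exact behavior of random codes was found in [9, 10, 11]. Those exact results describe ensembles and do not bound the best identification code.

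### 1.2 Contributions

We strengthen the main theorem of [3] by requiring exponentially small leakage.

Theorem 1 gives the exact exponent up to which secrecy costs no rate, for noise ratios below a critical value. This exponent is the Gaussian counterpart of the soft-covering exponent of [10] at rate $C$. The main novelty is the converse for all codes. For larger ratios we obtain only bounds, which agree in order of growth.

Theorem 2 gives the trade-off between rate and exponent in the limit of close noise variances. A rate loss of order $C_S$ multiplies the exponent by any factor below $\pi^2/4$, and no code exceeds this factor. The encoder varies the level of artificial noise so that different levels cancel at the wiretapper.

Several tools come from earlier work. We use the colorings of [1], the counting argument of Han and Verdú [12], prefix channels [13] and moment matching [14]. Our converses continue the channel to complex noise levels. Complex-analytic lower bounds on total variation were used for population recovery in [15].

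### 1.3 Outline

Section 2 contains the model and auxiliary results. Section 3 treats a fixed channel, and Section 4 treats close noise variances. Section 5 concludes. Two analytic lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural. The total variation distance $d$ is half the $L^1$ distance, and $\phi$ is the standard normal density. For a signed measure $f$ and a kernel $U$, we write $fU=\int U(\cdot|x)f(dx)$. For complex $t$ and $z$, we write $\tau=\operatorname{Re}t$ and $z=x+iy$. The constants $c,c_1,\dots$ are positive, do not depend on $n$, and may change between uses. For subharmonic functions and harmonic measure we refer to [16].

### 2.2 Channel Model

We normalize the main noise variance to one. The input lies in $\mathcal X_n=\{x^n\in\mathbb R^n:\|x^n\|^2\le nS\}$. The receiver and the wiretapper observe the outputs of
$$W(\cdot|x^n)=\mathcal N(x^n,I),\qquad V(\cdot|x^n)=\mathcal N(x^n,rI).$$
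In the notation of [3], $S=P/\sigma^2$ and $r=\sigma'^2/\sigma^2$. Put
$$C=\tfrac12\log(1+S),\quad C_S=\Big[\tfrac12\log\tfrac{1+S}{1+S/r}\Big]_+,\quad \theta=\tfrac S{1+S},\quad \mathcal V=\tfrac{\theta(2-\theta)}2 .$$

### 2.3 Definitions and Auxiliary Results

Throughout, $\lambda_1,\lambda_2>0$ are fixed and $\lambda_1+\lambda_2<1$.

**Definition 1.** An $(n,N,\delta)$ code consists of distributions $Q_1,\dots,Q_N$ on $\mathcal X_n$ and measurable sets $\mathcal D_1,\dots,\mathcal D_N\subset\mathbb R^n$ such that, for all $i\ne j$,
$$Q_iW(\mathcal D_i^c)\le\lambda_1,\qquad Q_jW(\mathcal D_i)\le\lambda_2,\qquad d(Q_iV,Q_jV)\le\delta .$$

The last condition is the secrecy condition of [2, 3]. Every difference $f=Q_i-Q_j$ with $i\neq j$ satisfies
$$\|fW\|_1\ge2(1-\lambda_1-\lambda_2),\qquad \|fV\|_1\le2\delta. \tag{1}$$

**Definition 2.** For $E>0$, the capacity $C_{SID}(E)$ is the supremum of all $R>0$ for which there are $(n,N_n,\delta_n)$ codes with
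$$\liminf\tfrac1n\log\log N_n\ge R,\qquad \liminf\big(-\tfrac1n\log\delta_n\big)\ge E .$$
It is zero if there is no such $R$.

The strong converse without secrecy [5] gives $C_{SID}(E)\le C$.

**Coloring codes.** Let $0<R<\frac12\log(1+S/r_1)$ and $M'=\lceil e^{nR}\rceil$, and fix an integer $M''>4/\lambda_2$. By [17] there are $M'M''$ codewords $x^n(j,l)$ on the sphere $\|x^n\|^2=nS$ whose maximal error under maximum-correlation decoding vanishes at noise variance $r_1$. The decoding regions are convex cones. Hence scaling the output leaves the error unchanged, and lowering the noise does not increase it.

By Hoeffding's inequality and greedy selection, there are at least $\exp(2M'/M''^2)$ maps $T_i:\{1,\dots,M'\}\to\{1,\dots,M''\}$, any two of which agree in at most $2M'/M''$ places. Let $Q_i$ be uniform on the words $x^n(j,T_i(j))$. The receiver decodes $(j,l)$ and accepts $i$ if $l=T_i(j)$. This is the construction of [1]. Its two errors are at most $o(1)$ and $\lambda_2/2+o(1)$.

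**Complex noise levels.** Let $q$ be the density of $\mathcal N(0,(1+S)I)$. For $\tau<1/\theta$ define
$$p_t=1-\theta t,\quad g_t=\frac{1-t}{p_t},\quad B(t)=\frac{\theta t(1-t)}{2p_t},\quad \Lambda(t)=-\tfrac12\log p_t-B(t),$$
$$W_t(y^n|x^n)=\frac{W(y^n|x^n)^{1-t}q(y^n)^t}{Z_{x^n}(t)},$$
where $Z_{x^n}(t)$ is the integral of the numerator over $y^n$. Gaussian integration gives
$$\log Z_{x^n}(t)=-ntC+n\Lambda(t)+\big(n-\|x^n\|^2/S\big)B(t). \tag{2}$$

For real $t\in[0,1)$, $W_t$ is the channel $\mathcal N(g_tx^n,p_t^{-1}I)$. After scaling, its noise variance is $r(t)=p_t/(1-t)^2$, which increases from $1$ to $\infty$. For $r>1$, define $t_*\in(0,1)$ by
$$1-\theta t_*=r(1-t_*)^2 .$$
Then $W_0=W$, and $W_{t_*}$ is a scaled version of $V$. By data processing,
$$\|fW_t\|_1\ge\|fV\|_1\ \ (0\le t\le t_*),\qquad \|fW_t\|_1\le\|fV\|_1\ \ (t_*\le t\le1). \tag{3}$$

By (2), $\Lambda$ is strictly convex on the real axis. Taylor expansion gives
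$$\Lambda(t)=\tfrac12\mathcal Vt^2+O(|t|^3),\qquad C_S=\mathcal Vt_*+O(t_*^2). \tag{4}$$
The map $t\mapsto fW_t$ is holomorphic with values in $L^1$. Therefore $\log\|fW_t\|_1$ is subharmonic in $t$.

**Lemma 1.** For $x^n\in\mathcal X_n$ and $\tau<1/\theta$,
$$\|W_t(\cdot|x^n)\|_1\le e^{n[\Lambda(\tau)-\operatorname{Re}\Lambda(t)]}. \tag{5}$$
If $0\le\tau_0\le\tau\le\frac12$ and $\varsigma=(\tau-\tau_0)/(1-\tau_0)$, then
$$|W_t|\le W_{\tau_0}^{1-\varsigma}q^{\varsigma}\,e^{n[\varsigma C+(1-\varsigma)\Lambda(\tau_0)-\operatorname{Re}\Lambda(t)]}. \tag{6}$$

*Proof.* Since $2\theta B(t)=2-\theta-p_t-(1-\theta)/p_t$, we have $\operatorname{Re}B(t)\ge B(\tau)$. The norm in (5) equals $Z_{x^n}(\tau)/|Z_{x^n}(t)|$, so (2) gives (5).

Next, $|W_t|=W_{\tau_0}^{1-\varsigma}q^\varsigma Z_{x^n}(\tau_0)^{1-\varsigma}/|Z_{x^n}(t)|$. As $B(\tau)/(1-\tau)$ is increasing, $(1-\varsigma)B(\tau_0)\le B(\tau)$. Now (2) gives (6). ∎

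**Lemma 2.** Let $Q_1,\dots,Q_N$ be distributions on a finite set $\mathcal F$, and let $M\in\mathbb N$. Let $U(\cdot|x)$, $x\in\mathcal F$, be integrable complex functions on a $\sigma$-finite measure space. Let $\varsigma$ be a measurable function on that space with values in $[0,\frac12]$. Suppose that for all $i$,
$$\int M^{-\varsigma}\big(Q_i|U|^{1/(1-\varsigma)}\big)^{1-\varsigma}\le b .$$
Then there are at least $N|\mathcal F|^{-M}$ indices, any two of which satisfy $\|(Q_i-Q_j)U\|_1\le4b$.

*Proof.* Let $\hat Q_i$ be the empirical distribution of $M$ independent samples $X_l\sim Q_i$. Put $\alpha=1/(1-\varsigma)\in[1,2]$. Symmetrization and Jensen's inequality give, at every point,
$$\mathbb E|(\hat Q_i-Q_i)U|\le\frac2M\,\mathbb E\Big(\sum_l|U(\cdot|X_l)|^2\Big)^{1/2}\le\frac2M\big(M\,Q_i|U|^\alpha\big)^{1/\alpha}.$$
So some realization has $\|(\hat Q_i-Q_i)U\|_1\le2b$. There are at most $|\mathcal F|^M$ empirical distributions. Keep the indices that share the most frequent one. ∎

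**Lemma 3.** Fix $0<R'<R$ and $0\le\tau_0<\tau_1<\frac12$. Let $\gamma(\tau)=\Lambda(\tau)$ for $\tau\le\tau_0$, and
$$\gamma(\tau)=\Lambda(\tau_0)+\frac{\tau-\tau_0}{1-\tau_0}\big(C-R'-\Lambda(\tau_0)\big)\qquad\text{for }\tau\ge\tau_0 .$$
For large $n$, every family of $N\ge\exp(e^{nR})$ distributions on $\mathcal X_n$ has the following properties.

(a) For each real $t\in[0,\frac12]$, it contains at least $\sqrt N$ members whose differences $f$ satisfy $\|fW_t\|_1\le5e^{n[t(C-R')-\Lambda(t)]}$.

(b) It contains two members whose difference $f$ satisfies, uniformly on $|t|\le\tau_1$,
$$\tfrac1n\log\|fW_t\|_1\le\gamma(\tau)-\operatorname{Re}\Lambda(t)+o(1).$$

*Proof.* Round the input to an $e^{-n^2}$-net $\mathcal F\subset\mathcal X_n$ with $|\mathcal F|\le e^{2n^3}$. For $0\le\tau\le\frac12$ and $|\operatorname{Im}t|\le\frac12$, the gradient of $W_t$ in $x^n$ has $L^1$ norm $e^{O(n)}$. So rounding changes each $Q_iW_t$ by at most $e^{O(n)-n^2}$, which is negligible.

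Let $M=\lceil e^{nR'}\rceil$, so that $|\mathcal F|^M\le\sqrt N$. By (6) and Hölder's inequality, for $\tau_0\le\tau\le\frac12$,
$$\int M^{-\varsigma}\big(Q_i|W_t|^{1/(1-\varsigma)}\big)^{1-\varsigma}dy^n\le e^{n[\gamma(\tau)-\operatorname{Re}\Lambda(t)]}.$$
Lemma 2 with $\tau_0=0$ proves (a).

For (b), let $\tilde\gamma(t)$ be the holomorphic extension of the affine branch of $\gamma$, and let $\Pi=[\tau_0,\frac12]+i[-\frac12,\frac12]$. Apply Lemma 2 on $\Pi\times\mathbb R^n$ to $U=W_te^{n(\Lambda(t)-\tilde\gamma(t))}$. We obtain $f$ such that the subharmonic function
$$F(t)=\|fW_t\|_1\,\big|e^{n(\Lambda(t)-\tilde\gamma(t))}\big|$$
has area integral at most $5$ over $\Pi$. The sub-mean inequality gives $F\le2n^2$ at distance at least $1/n$ from $\partial\Pi$. This proves (b) for $\tau\ge\tau_0+1/n$. For smaller $\tau$, use (5). ∎

**Lemma 4.** Let $D$ be a bounded Jordan domain whose boundary contains $0$ and is smooth near $0$. Let $J\subset D$ be a nondegenerate compact segment, $\mathcal B$ a disc centered at $0$, and $\eta,c>0$. Let $h\le c|z|^2$ be continuous on $\overline D$ and harmonic on $D\setminus J$. Then there is $\epsilon>0$ such that $u(0)\le-\epsilon$ whenever $u$ is subharmonic near $\overline D\cup\mathcal B$ and
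$$u\le h+\epsilon\ \text{ on }\overline D,\qquad u\le h-\eta\ \text{ on }J,\qquad u\le c|z|^2+\epsilon\ \text{ on }\mathcal B .$$

*Proof.* Let $\varpi$ be the harmonic measure of $J$ in $D\setminus J$. The maximum principle gives $u\le h+\epsilon-\eta\varpi$. By Hopf's lemma, $\varpi(z)\ge c_1|z|$ near $0$ in the right-angled sector around the inner normal. Averaging over a small circle $|z|=\rho$ gives
$$u(0)\le\epsilon+c\rho^2-\eta c_1\rho/4 .$$
Choose $\rho$ small, and then $\epsilon$. ∎

## 3 Identification for Gaussian Wiretap Channels

**Theorem 1.**

(a) If $r\le1$, no code with $N\ge2$ has $\delta<1-\lambda_1-\lambda_2$.

(b) If $r>1$, then $C_{SID}(E)=C$ for $0<E\le\Lambda(\min\{t_*,\frac12\})$.

(c) If $1<r<2(S+2)/(S+1)$, or equivalently $0<t_*<\frac12$, then
$$C_{SID}(E)=C\quad\Longleftrightarrow\quad E\le\Lambda(t_*)=-\frac12\log(1-\theta t_*)-\frac{\theta t_*(1-t_*)}{2(1-\theta t_*)} .$$

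(d) There are $c_1,c_2>0$, depending only on $S$, with the following properties. For large $r$, $C_{SID}(E)=C$ whenever $E\le c_1\log r$. For every $r>1$, $C_{SID}(E)=0$ whenever $E>c_2\log(2r)$.

Parts (a) and (b) contain the dichotomy theorem of [3]. The critical ratio in (c) lies between $3$ dB and $6$ dB. Some restriction on $r$ is necessary there, since $\Lambda(t_*)\le\Lambda(1)=C$, while the exponent in (d) is unbounded.

### 3.1 Optimal Secure Coding Scheme for Identification

Take a coloring code of rate above $R$, where $R'<R<C$. Apply Lemma 3(a) with $t=\min\{t_*,\frac12\}$. By (3), the resulting subcode has rate at least $R$ and leakage exponent at least $\Lambda(t)-t(C-R')$. A diagonal argument with $R'\uparrow C$ proves (b) and the direct part of (c).

For the first claim of (d), fix $\alpha>0$ with $(1+\alpha)\log(1+\alpha)-\alpha\log\alpha<C$. The left side is the growth rate of the number of monomials of degree at most $\alpha n$ in $n$ variables. Each corresponding moment of $Q_i$ has modulus $e^{O(n\log n)}$. By the pigeonhole principle, a coloring code of rate close to $C$ has $\sqrt N$ messages for which all these moments agree within $e^{-n^2}$.

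Let $f$ be a difference of two such messages, and let $r>eS/\alpha$. Cauchy–Schwarz with weight $V(\cdot|0)$ gives
$$\|fV\|_1^2\le\sum_{j\ge0}\frac1{j!\,r^j}\iint\langle x^n,\tilde x^n\rangle^jf(dx^n)f(d\tilde x^n)\le e^{n-2n^2}+4\Big(\frac{eS}{\alpha r}\Big)^{\alpha n}.$$
The two terms on the right come from $j\le\alpha n$ and $j>\alpha n$. So the exponent $\frac\alpha2\log\frac{\alpha r}{eS}$ is compatible with rate $C$. ∎

### 3.2 Characterization of Optimal Rate

If $r\le1$, then $W$ is a degraded version of $V$, and (1) gives (a).

For the converse in (c), let $E>\Lambda(t_*)$. Choose $t_*<t_1<\tau_1<\frac12$ such that $\eta=(E-\Lambda(t_1))/2>0$. Choose $c$ with $\Lambda(\tau)\le c\tau^2$ for $|\tau|\le\tau_1$. Let $\epsilon<C$ be given by Lemma 4 for
$$h=0,\qquad \mathcal B=\{|t|<\tau_1\},\qquad D=\mathcal B\cap\{\tau>0\},\qquad J=[t_*,t_1].$$

Suppose that a rate above $R'=C-\epsilon$ is achievable with exponent $E$. Take $f$ from Lemma 3(b) with $\tau_0=0$, and put
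$$u(t)=\tfrac1n\log\|fW_t\|_1+\operatorname{Re}\Lambda(t).$$
This function is subharmonic. On $\overline{\mathcal B}$ it is at most $\epsilon\tau+o(1)$ for $\tau\ge0$, and at most $c\tau^2+o(1)$ for $\tau\le0$. By (1) and (3), it is at most $-2\eta+o(1)$ on $J$.

Lemma 4 gives $u(0)\le-\epsilon$ for large $n$. However, $u(0)\ge-o(1)$ by (1). Hence $C_{SID}(E)\le C-\epsilon$.

For the second claim of (d), take any two messages and put $u(t)=\frac1n\log\|fW_t\|_1$. Fix $1<\rho<1/\theta$. By (5), $u\le c_3$ on $|t|\le\rho$, where $c_3$ depends only on $S$. By (3), $u\le-E+o(1)$ on $J=[\max\{t_*,\frac12\},1]$, and this interval has length at least $c/\sqrt r$.

Let $\mathcal G$ be the Green potential, in the disc $|t|<\rho$, of the uniform distribution on $J$. Then $\mathcal G(0)\ge\log\rho$ and $\max\mathcal G\le c_4\log(2r)$. The maximum principle gives
$$u(0)\le c_3-(c_3+E-o(1))\,\mathcal G(0)/\max\mathcal G .$$
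Together with $u(0)\ge-o(1)$, this yields $E\le c_2\log(2r)$. ∎

## 4 Identification for Close Noise Variances

For $0<k<1$, let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $k$, and let $\mathsf K',\mathsf E'$ be those of modulus $\sqrt{1-k^2}$. Define
$$\beta_k=\frac{\mathsf K'}{\mathsf E'}-1,\qquad \kappa_k=\frac{\pi\mathsf E}{2\mathsf E'}-\frac{\pi^2}{8\mathsf E'^2}.$$
As $k$ decreases from $1$ to $0$, $\beta_k$ increases strictly from $0$ to $\infty$, and $\kappa_k$ increases strictly from $\frac12$ to $\frac{\pi^2}8$. The monotonicity of $\kappa_k$ follows by differentiation, because Legendre's relation gives $\mathsf E\mathsf E'-\frac\pi2=(\mathsf K-\mathsf E)(\mathsf K'-\mathsf E')>0$.

**Theorem 2.** Fix $S$ and $\kappa>0$. Put $E=\kappa C_S^2/\mathcal V$ and let $r\downarrow1$.

(a) If $\kappa<\frac12$, then $C_{SID}(E)=C$ for all $r$ close enough to $1$.

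(b) If $\frac12<\kappa<\frac{\pi^2}8$, and $k$ is defined by $\kappa_k=\kappa$, then
$$C_{SID}(E)=C-\beta_kC_S+o(C_S).$$

(c) If $\kappa>\frac{\pi^2}8$, then $C_{SID}(E)=0$ for all $r$ close enough to $1$. In this case the exponent $E$ cannot be reached even with two messages.

The limit $r\downarrow1$ is taken after $n\to\infty$. Part (a) follows from Theorem 1 and (4). The other parts rest on two lemmas, which are proved in the Appendix. Put
$$\omega_\beta(z)=\tfrac12y^2-\tfrac12(x-\beta)_+^2 .$$

**Lemma 5.** For each $k$ there are a domain $\Omega$, a nondegenerate segment $J=[1,x_1]\subset\Omega$, and a continuous subharmonic function $u_*\le\omega_{\beta_k}$ on $\mathbb C$ with the following properties.

1. $\Omega$ is symmetric about the real axis and lies to the right of a curve through $0$ that is smooth at $0$. Along the upper half of this curve, $x$ increases from $0$ to $\beta_k$ and $y$ increases from $0$ to $\infty$.
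2. $u_*$ is harmonic on $\Omega\setminus J$. The difference $\omega_{\beta_k}-u_*$ vanishes outside $\Omega$ and tends to $0$ at infinity.
3. $u_*=-\kappa_k$ on $J$, and $u_*\le-\kappa_k$ on $[1,\infty)$.
4. $u_*\ge-\frac12\operatorname{Re}z^2-O(|z|^3)$ near $0$.

**Lemma 6.** Let $0<\kappa<\kappa_k$ and $\beta>\beta_k$. There are $H,c>0$ and, for all large $A$, real measurable functions $m=m_A$ supported on $[-HA,\beta A]$ such that:

1. $|(m*\phi)(x)|\le e^{-\kappa A^2}$ for $x\ge A$;
2. $|m(\xi)|\le He^{-c\xi^2}$;
3. $m$ converges pointwise to a Gaussian probability density as $A\to\infty$.

### 4.1 Optimal Secure Coding Scheme for Identification

Fix $0<\kappa<\kappa_k$, $\beta>\beta_k$ and $0<\eta<\frac14$. The constants below may depend on these and on $S$, but not on $t_*$ or $n$. For small $t_*$ we achieve
$$R=C-(\beta+2\eta)\mathcal Vt_*\quad\text{with exponent}\quad(1-3\eta)^2\kappa\mathcal Vt_*^2-O(t_*^3). \tag{7}$$
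By (4) and the continuity and strict monotonicity of $\beta_k$ and $\kappa_k$, this proves the lower bound in (b).

**Artificial noise.** Let $(1+\eta)t_*\le t=O(t_*)$. The prefix channel $\Phi_t$ maps a word $x^n$ on the power sphere to
$$\frac{g_t}{g_{t_*}}x^n+\sigma_tG^n,\qquad \sigma_t^2=\frac{p_t^{-1}-p_{t_*}^{-1}}{g_{t_*}^2},$$
where $G^n$ is standard normal. After multiplication by $g_{t_*}$, the wiretapper's output has law exactly $W_t(\cdot|x^n)$. The receiver's noise variance, after scaling, is
$$r(t)-(r-1)g_{t_*}^2/g_t^2=1+(2-\theta)(t-t_*)+O(t_*^2).$$
The corresponding capacity is
$$C-\mathcal V(t-t_*)+O(t_*^2). \tag{8}$$

We have $\sigma_t^2=\theta(t-t_*)(1+O(t_*))$ and $S(1-g_t^2/g_{t_*}^2)=2\theta(t-t_*)(1+O(t_*))$. Hence the power constraint can fail only if
$$\|G^n\|^2>5n/4\qquad\text{or}\qquad 2\sigma_t|\langle x^n,G^n\rangle|>n\sigma_t^2/4 .$$
This has probability at most $3e^{-cnt_*}$. In that event the sender transmits $0$. The resulting change in errors and leakage is negligible compared with (7), so we ignore it below.

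**Signed weights.** Put
$$t_0=(1+\beta+\eta)t_*,\quad \mathcal V_0=\Lambda''(t_0),\quad A=(1-3\eta)t_*\sqrt{n\mathcal V_0},\quad t(\xi)=t_0-\frac{\xi}{\sqrt{n\mathcal V_0}} .$$
Take $m$ from Lemma 6. On its support, $(1+\eta)t_*\le t(\xi)=O(t_*)$. Define
$$T=\log\frac Wq-nC,\qquad X=\frac{T+n\Lambda'(t_0)}{\sqrt{n\mathcal V_0}} .$$
On the power sphere, (2) gives $W_t=We^{-tT-n\Lambda(t)}$. Therefore, for $|\xi|=O(A)$,
$$W_{t(\xi)}=W_{t_0}\,e^{\xi X-\xi^2/2-\rho(\xi)},\qquad |\rho(\xi)|\le c|\xi|^3/\sqrt n=O(t_*\xi^2), \tag{9}$$
where $\rho$ is a Taylor remainder of $n\Lambda$ and depends on neither $x^n$ nor $y^n$.

Let $\mu(d\xi)=e^{\rho(\xi)}m(\xi)\,d\xi$, with Jordan decomposition $\mu^+-\mu^-$. For fixed small $t_*$, Lemma 6 and dominated convergence show that $\mu$ tends in total variation to a Gaussian law as $n\to\infty$. In particular, $\|\mu^+\|\to1$ and $\|\mu^-\|\to0$. By (9),
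$$U:=\int W_{t(\xi)}\,\mu(d\xi)=\sqrt{2\pi}\,W_{t_0}\,e^{X^2/2}(m*\phi)(X). \tag{10}$$

**The code.** Take a coloring code $(Q_i)$ of rate $R$, and let $\bar Q$ be uniform on its codebook. Then $M''\bar Q-Q_i\ge0$. With $\Phi^\pm=\int\Phi_{t(\xi)}\,\mu^\pm(d\xi)$, encode message $i$ by the probability distribution
$$\tilde Q_i=\frac{Q_i\Phi^++(M''\bar Q-Q_i)\Phi^-}{\|\mu^+\|+(M''-1)\|\mu^-\|}.$$
With probability tending to one, the sender draws a word from $Q_i$ and uses a level $t=t_0+o(1)$. By (8), $R$ lies below the capacity at that level. So both error constraints hold for large $n$.

The terms containing $\bar Q$ cancel in differences. Hence
$$\|(\tilde Q_i-\tilde Q_j)V\|_1=(1+o(1))\,\|(Q_i-Q_j)U\|_1 .$$
We split $U$ according to whether $X>A$.

**The part $X>A$.** By (9) and Chernoff's bound, for $\xi\le x$, both of order $O(A)$,
$$W_{t(\xi)}\{X\ge x\}\le e^{-(x-\xi)^2/2+O(t_*A^2)}. \tag{11}$$
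Apply this with $\xi=0$ and sum over unit intervals. It follows that the integral of $W_{t_0}e^{X^2/2}$ over $A<X\le(\beta+2)A$ is at most $e^{O(A)+O(t_*A^2)}$. By (10) and Lemma 6, the integral of $|U|$ over this set is at most $e^{-\kappa A^2+O(A)+O(t_*A^2)}$.

Since $\mu$ is supported on $\xi\le\beta A$, (11) bounds the integral of $|U|$ over $X>(\beta+2)A$ by $\|\mu\|e^{-2A^2+O(t_*A^2)}$. As $\kappa<2$, the whole part $X>A$ decays with the exponent in (7), uniformly over the codewords.

**The part $X\le A$.** Here $T\le-n(\beta+4\eta)\mathcal Vt_*+O(nt_*^2)$. Since $W_t/q=e^{nC+(1-t)T-n\Lambda(t)}$, we have on this set
$$|U|\le\|\mu\|\,q\,e^{n[C-(\beta+4\eta)\mathcal Vt_*+O(t_*^2)]} .$$
Also $\|U(\cdot|x^n)\|_1\le\|\mu\|$. Apply Lemma 2 to $U1_{\{X\le A\}}$ on the codebook, with $\varsigma=\frac12$ and $M=\lceil e^{n(R-\eta\mathcal Vt_*)}\rceil$. By Cauchy–Schwarz we may take
$$b=\|\mu\|\,e^{-n\eta\mathcal Vt_*/2+O(nt_*^2)} .$$
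At least $\sqrt N$ messages remain, so the rate is unchanged. For small $t_*$ this part is negligible compared with the first. This proves (7). ∎

### 4.2 Characterization of Optimal Rate

For a difference $f$ of two messages, put
$$u(z)=\frac{\log\|fW_{t_*z}\|_1}{n\mathcal Vt_*^2}.$$
Fix any radius $\varrho>1$. Write $\varepsilon$ for an error of the form $O(t_*)+o_n(1)$ that is uniform on $|z|\le\varrho$. Relations (1) and (3)–(5) give
$$u(0)\ge-\varepsilon,\qquad u\le-\kappa+\varepsilon\ \text{ on }[1,\varrho],\qquad u\le\tfrac12y^2+\varepsilon\ \text{ on }|z|\le\varrho. \tag{12}$$

**Converse for (b).** Let $l>k$, so that $\kappa_l<\kappa$. Take $u_*,\Omega,J$ from Lemma 5 with modulus $l$. Suppose that a rate above $R'=C-\beta_l\mathcal Vt_*$ is achievable. Lemma 3(b) with $\tau_0=\beta_lt_*$, together with (4), provides two messages for which
$$u\le\omega_{\beta_l}+\varepsilon\quad\text{on }|z|\le\varrho .$$

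Let $\epsilon$ be given by Lemma 4 for $h=u_*$, $\eta=(\kappa-\kappa_l)/2$, $c=\frac12$, the unit disc $\mathcal B$, and $D=\Omega\cap\{|z|<x_1+1\}$. Choose $\varrho>x_1+1$ so large that $\omega_{\beta_l}-u_*\le\epsilon/2$ on $|z|=\varrho$. Then take $t_*$ small and $n$ large.

The maximum principle on $(\Omega\setminus J)\cap\{|z|<\varrho\}$ gives $u\le u_*+\epsilon$ on $\overline D$. The other hypotheses of Lemma 4 follow from (12). Hence $u(0)\le-\epsilon$, which contradicts (12).

Thus $C_{SID}(E)\le C-\beta_l\mathcal Vt_*$ for small $t_*$. Letting $l\downarrow k$ proves (b).

**Converse for (c).** Choose $w$ with $\pi/2<w<\sqrt{2\kappa}$. For every sufficiently small $h>0$ there is a smooth even function $\chi$, supported in $(-w,w)$, such that
$$0\le\chi\le1,\qquad \int\frac{v^2\chi(v)}{v^2+h^2}\,dv=\pi .$$
To obtain it, scale down a fixed cutoff whose integral exceeds $\pi$. The function
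$$z(\zeta)=1-\frac1\pi\int\frac{v\chi(v)}{v-\zeta}\,dv$$
is holomorphic on the upper half-plane, and bounded and continuous on its closure. It satisfies $z(ih)=0$ and $\operatorname{Im}z(v)=-v\chi(v)$ for real $v$. For real $\zeta$ with $|\zeta|\ge w$,
$$z(\zeta)=1+\frac1\pi\int\frac{v^2\chi(v)}{\zeta^2-v^2}\,dv\ge1 .$$

Take $\varrho>\sup|z|$. The Poisson inequality for $u\circ z$ at $ih$, together with (12), gives
$$u(0)\le\frac h\pi\Big(w-\frac{2\kappa}h\arctan\frac hw\Big)+\varepsilon .$$
The bracket tends to $w-2\kappa/w<0$ as $h\to0$. Fix $h$ for which it is negative. For small $t_*$ and large $n$, this contradicts $u(0)\ge-\varepsilon$. Only two messages were used. ∎

## 5 Conclusions

For the scalar GWC with noise ratio $1<r<2(S+2)/(S+1)$, secrecy costs no identification rate exactly up to the exponent $\Lambda(t_*)$. For close noise variances, the dichotomy becomes a trichotomy with thresholds $\frac12$ and $\frac{\pi^2}8$ and an explicit trade-off between them.

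We have not determined the exact threshold at or above the critical ratio, the full trade-off at a fixed ratio, or the behavior at $\kappa=\pi^2/8$. The same questions for multi-antenna channels also remain open.

## A Appendix

### A.1 Proof of Lemma 5

We use Jacobi's functions $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ and his zeta function $\mathsf Z$, all of modulus $k$ [18]. Let $\mathcal R$ be the rectangle $0<\operatorname{Re}\nu<\mathsf K$, $0<\operatorname{Im}\nu<\mathsf K'$. Put
$$a=\frac{2\mathsf E'}\pi,\qquad b=\frac{2\mathsf K'}\pi-a,\qquad c_0=\frac{2k^2\mathsf K'}\pi,$$
$$s=\frac{\operatorname{sn}\operatorname{dn}}{\operatorname{cn}},\qquad \Theta=1-\frac\nu{\mathsf K}-\frac{2\mathsf K'}\pi\mathsf Z,\qquad z=s\Theta+c_0\operatorname{sn}^2,\qquad G=z-s .$$
Legendre's relation gives $d\Theta/d\nu=c_0\operatorname{sn}^2-a$.

**Boundary values.** We have $s(\nu+\mathsf K)=-1/s(\nu)$ and $s(\nu+i\mathsf K')=1/s(\nu)$. The function $s$ is positive on the horizontal sides and positive imaginary on the vertical sides. On the left side, $\operatorname{Im}s$ increases from $0$ to $\infty$.

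The function $\Theta$ is real on the horizontal sides, because $\operatorname{Im}\mathsf Z=-\pi/(2\mathsf K)$ on the top. Its real part is $1$ on the left side and $0$ on the right side. Finally, $\operatorname{sn}^2$ is real on all four sides. Consequently:

- $z$ is real on the bottom, right and top sides, and $\operatorname{Im}z=\operatorname{Im}s>0$ on the left side;
- $G$ is real on the bottom, left and top sides, and $\operatorname{Im}G=-\operatorname{Im}s<0$ on the right side.

Expansion at the corners gives, as $e\to0$,
$$z(e)=e+O(e^2),\qquad z(\mathsf K+e)=a+O(e^2),\qquad G(i\mathsf K'+e)=b+O(e^2).$$
For the last expansion, use
$$s(i\mathsf K'+e)=e^{-1}-\tfrac{1-2k^2}3e+O(e^3),\qquad k^2\operatorname{sn}^2(i\mathsf K'+e)=e^{-2}+\tfrac{1+k^2}3+O(e^2),$$
and the fact that $\Theta(i\mathsf K'+e)-1$ is odd in $e$. So the only singularity of $z$ on $\overline{\mathcal R}$ is a simple pole at $i\mathsf K'$, with residue $1$. The only singularity of $G$ is a simple pole at $\mathsf K$, also with residue $1$.

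**The conformal map.** The maximum principle gives $\operatorname{Im}z>0$ and $\operatorname{Im}G<0$ in $\mathcal R$; the two poles have the signs required for this. By Hopf's lemma, $z$ increases strictly along the bottom, right and top sides. It maps them onto $[0,a]$, $[a,a_1]$ and $[a_1,\infty)$ for some $a_1>a$.

In the same way, $\operatorname{Re}z=G$ increases from $0$ to $b$ up the left side. The image $\Gamma$ of that side is therefore a monotone curve. By the argument principle, $z$ maps $\mathcal R$ conformally onto the part $\Omega_+$ of the upper half-plane to the right of $\Gamma$.

**The function.** On $\Omega_+$ define $\hat u=-\operatorname{Re}\int_0s\,dz$. Then $\hat u_x=-\operatorname{Re}s$ and $\hat u_y=\operatorname{Im}s$. On $\Gamma$ this gradient is $(0,y)$. So $\hat u$ extends as $y^2/2$ to the left of $\Gamma$, with continuous gradient.

Extend $\hat u$ evenly in $y$. On the real axis, $\hat u_y=0$ outside $[a,a_1]$ and $\hat u_y(x+i0)>0$ on $(a,a_1)$. Hence $\hat u$ is subharmonic on $\mathbb C$, and harmonic to the right of $\Gamma$ and its mirror image, away from $[a,a_1]$. It equals $-L$ on $[a,a_1]$, where $L=\int_0^{\mathsf K}s\,dz$, and it decreases on $[a_1,\infty)$. Near $0$ in $\Omega_+$, it equals $-\frac12\operatorname{Re}z^2+O(|z|^3)$.

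At infinity, $G=b+O(z^{-2})$. Therefore
$$\hat u+\tfrac12\operatorname{Re}z^2=\operatorname{Re}\int_0G\,dz=bx+\text{const}+O(|z|^{-1}).$$
The left side equals $x^2/2$ on $\Gamma$, so the constant is $-b^2/2$. Thus $\omega_b-\hat u\to0$ at infinity.

In $\Omega_+$ we have $\partial_y(\omega_b-\hat u)=\operatorname{Im}G<0$. Following a vertical ray up to $\Gamma$ or to infinity gives $\hat u\le\omega_b$.

**The constant.** Derivatives in $\nu$ satisfy
$$\dot s=1-2k^2\operatorname{sn}^2+s^2,\qquad \tfrac{d}{d\nu}(\operatorname{sn}\operatorname{cn}\operatorname{dn})=1+(1-2k^2)\operatorname{sn}^2-3\operatorname{sn}^2\operatorname{dn}^2 .$$
Together with $\dot\Theta=c_0\operatorname{sn}^2-a$, these give
$$2s\dot z=\tfrac{d}{d\nu}\big[s(z-a)\big]+a+(c_0-2ak^2)\operatorname{sn}^2 .$$
The bracket vanishes at $0$ and at $\mathsf K$, and $k^2\int_0^{\mathsf K}\operatorname{sn}^2=\mathsf K-\mathsf E$. Legendre's relation now yields $L=(2\mathsf E\mathsf E'-\pi/2)/\pi$.

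Since $b/a=\beta_k$ and $L/a^2=\kappa_k$, the function $u_*(z)=\hat u(az)/a^2$ has all the stated properties. ∎

### A.2 Proof of Lemma 6

We use the following theorem of Hörmander [19, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

Choose $0<\eta<\frac14$ with $(1-2\eta)\kappa_k>\kappa$ and $16\eta\le(\beta-\beta_k)^2$. The function
$$u_1=(1-2\eta)u_*-\tfrac\eta2\operatorname{Re}z^2+\tfrac\eta4|z|^2$$
is subharmonic. By Lemma 5, there is $0<\rho<\beta_k/2$ such that
$$u_1\ge-\tfrac{1-\eta}2\operatorname{Re}z^2+\tfrac\eta8|z|^2\qquad(|z|\le2\rho).$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $|z|\le\rho$ and supported in $|z|<2\rho$. Put $F_0=\chi e^{-(1-\eta)A^2z^2/2}$. Solve $\bar\partial v=\bar\partial F_0$ with $\varphi=2A^2u_1$. Then $F=F_0-v$ is entire. The weighted norm of $v$ is at most $e^{-cA^2}$, and that of $F$ is bounded.

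Let $\mathcal B_z$ be the disc of radius $A^{-2}(1+|z|)^{-1}$ around $z$. The sub-mean inequality gives
$$|F(z)|\le c_1A^2(1+|z|)^3\exp\big(A^2\max_{\mathcal B_z}u_1\big). \tag{13}$$
For $|z|\le\rho/2$, the function $v$ obeys the same bound with an extra factor $e^{-cA^2}$.

Define $\Psi(z)=\frac12\big(F(z/A)+\overline{F(\bar z/A)}\big)$. This function is entire and real on the real axis, and it converges pointwise to $e^{-(1-\eta)z^2/2}$. We now insert $u_*\le\omega_{\beta_k}$. Using (13) outside the disc of radius $\rho/2$ and the bound on $v$ inside it, we obtain for large $A$
$$|\Psi(z)|\le2\exp\Big(\big(\tfrac12-\tfrac\eta8\big)y^2-\tfrac\eta8x^2-\tfrac{1-2\eta}2(x-\beta_kA)_+^2\Big). \tag{14}$$
Moreover,
$$|\Psi(x)|\le e^{-((1-2\eta)\kappa_k-o(1))A^2}\qquad(x\ge A). \tag{15}$$
For $x\le(\beta_k+3)A$, this follows from (13), the continuity of $u_*$ and Lemma 5(3). For larger $x$, it follows from (14).

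Set $m_0(\xi)=\int\Psi(\xi+iy)\phi(y)\,dy$. This function is real. The mean value property gives $m_0*\phi=\Psi$, and (14) gives $|m_0(\xi)|\le c_2e^{-\eta\xi^2/8}$. By dominated convergence,
$$m_0(\xi)\to\eta^{-1/2}e^{-(1-\eta)\xi^2/(2\eta)} .$$

It remains to truncate $m_0$. For $\xi=\beta_kA+\Delta$ with $\Delta>0$, write
$$m_0(\xi)=\frac1{i\sqrt{2\pi}}\int_{\operatorname{Re}z=\xi}\Psi(z)e^{(z-\xi)^2/2}\,dz .$$
Move the line of integration to $\operatorname{Re}z=\beta_kA+\Delta/(2\eta)$. Then (14) gives $|m_0(\xi)|\le c_2e^{-\Delta^2/(8\eta)}$.

Hence, for $H\ge4/\sqrt\eta$, the integral of $|m_0|$ outside $[-HA,\beta A]$ is $O(e^{-2A^2})$. Let $m$ be the restriction of $\sqrt{(1-\eta)/(2\pi)}\,m_0$ to this interval, and enlarge $H$ if necessary. Properties 2 and 3 follow from the bounds and the limit above. Property 1 follows from (15), since $\kappa<(1-2\eta)\kappa_k<2$. ∎
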